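# Linear translations from PR and SR to DRAT, and from hinted proofs to Extended Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short DRAT proofs are often obtained by converting proofs that use a stronger rule, such as propagation redundancy (PR) or substitution redundancy (SR). The established conversions, to DRAT and onward to extended resolution, rewrite the affected clauses at every step and can have quadratic overhead. We give linear conversions. Using new variables, we turn any PR or SR refutation of a formula $F$ into a deletion-free DRAT refutation of size $O(S+|F|)$, where $S$ is the size of the given refutation, including its witnesses. The term $|F|$ is necessary: some formulas have a two-line PR refutation, while every DRAT refutation adds $\Omega(|F|)$ clauses. We also turn any hinted refutation (LRAT, LPR or LSR) into an extended resolution refutation with $O(T)$ clauses, where $T$ is its size when every hint and every clause to be checked is written out.

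## 1 Introduction

A proof of unsatisfiability has to be stored, transmitted and checked, so its length matters. That length depends on the argument, and it may also depend on the format in which the argument is written.

The Pigeonhole Principle illustrates this. Cook's proof [6] in extended resolution (ER) has $O(n^4)$ clauses. Heule, Kiesl and Biere [12] reached $O(n^3)$ with the PR rule, and Heule and Biere [11] converted that proof to DRAT [18]. Grosof, Zhang and Heule [10] then built a DRAT proof with $\frac52n^3+O(n^2)$ clauses by hand. They close by asking whether a cubic bound survives when RAT is restricted to ER, or when the hints of the LRAT format [7] are counted. The same questions arise for every family of formulas. They also arise for newer formats: SR [2], its extension WSR [14], and the hinted formats LPR [16] and LSR [5].

With new variables, ER, DRAT, PR and SR are polynomially equivalent [2, 13]. Recent work gives a polynomial equivalence between DRAT and SR with deletion even without new variables [19]. However, a polynomial equivalence cannot tell $n^3$ from $n^4$. The conversion of Heule and Biere [11] from PR to DRAT has a quadratic worst-case bound, since each step rewrites the clauses affected by its witness. The conversion of Kiesl, Rebola-Pardo, Heule and Biere [13] from DRAT to ER rewrites every clause containing the pivot variable. It can therefore be quadratic even when hints are supplied.

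This leads to a general question:

> How much can a stronger redundancy rule shorten a proof?

We show that, when new variables are allowed and the input is paid for, the rules above save at most a constant factor in size. We know of no earlier linear bounds for these conversions. Our contributions are as follows:

- In Section 4, we translate PR, SR and WSR into DRAT. After a setup that is linear in the numbers of input clauses and of variables, each step costs at most three clauses, plus six per variable changed by its witness. The number of clauses affected by the witness plays no role.
- In Section 5, we remove all deletions from a DRAT proof. The number of clauses grows by at most a factor of five, plus a term linear in the input.
- In Section 6, we count the clauses of both translations. We also prove that a term linear in the input is unavoidable in any translation from PR to DRAT.
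- In Section 7, we translate hinted proofs into ER. The number of ER clauses is linear in the size of the hinted proof, with hints and checked clauses counted by their literals.

## 2 Background

### 2.1 CNF formulas

A *clause* is a set of literals with no complementary pair, written as a disjunction. The empty clause is $\bot$. A *formula* is a multiset of clauses. We write $|C|$ for the number of literals in a clause $C$, and $|F|=\sum_{D\in F}(1+|D|)$ for the size of a formula $F$.

We write $G\vdash_1 C$ if unit propagation on $G$ reaches a conflict after all literals of $C$ are assumed false. We then call $C$ a *RUP* clause. The relation holds trivially if $C$ is a tautologous disjunction or contains a clause of $G$. Adding clauses or assumptions never destroys a conflict.

### 2.2 Background on DRAT

A DRAT refutation of $F$ modifies a *working formula* $G$, which is initially $F$. Any clause may be deleted. A clause $C$ may be added with *pivot* $l\in C$ if

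$$G\vdash_1 C\vee(D\setminus\{\overline l\})\qquad\text{for every }D\in G\text{ containing }\overline l. \tag{1}$$

These clauses $D$ are the *candidates*. Leaving $l$ out of the disjunction, as in [10], gives the same rule, because $D$ itself propagates $\overline l$. A nonempty RUP clause satisfies (1) for any pivot. The refutation ends by adding $\bot$, which must be RUP. Added clauses may contain new variables.

### 2.3 Background on PR and SR

A *substitution* $\sigma$ maps each variable to a literal or to one of the constants true and false. It extends to literals by respecting negation. Its *domain* consists of the variables with $\sigma(v)\ne v$, and $|\sigma|$ is the size of the domain. If $\sigma$ maps a literal of $D$ to true, then $D|_\sigma$ is true. Otherwise $D|_\sigma$ is the disjunction of the images of the literals of $D$, with false omitted.

We use one rule that covers all the formats above. An *SR step* $(C,\sigma,\Delta)$, with $\Delta\subseteq G$, replaces $G$ by $G^+=(G\setminus\Delta)\cup\{C\}$. It is valid if

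$$D|_\sigma\text{ is true}\quad\text{or}\quad G\vdash_1 C\vee D|_\sigma\qquad\text{for every }D\in G^+. \tag{2}$$

We call $\sigma$ the *witness*. Ordinary SR has $\Delta=\emptyset$, and allowing $\Delta$ covers WSR. In PR, the witness only assigns constants. In RAT, it only sets the pivot to true. In RUP, it is the identity.

An *SR refutation* consists of such steps and deletions, and ends with the first addition of $\bot$. Taking $D=\bot$ in (2) shows that this last clause is RUP.

The *length* of a refutation is its number of additions. Its *size* is the sum of $1+|C|+|\sigma|$ over its additions. As in [10], deletions are not counted. Writing them out would cost at most the size plus $|F|$.

### 2.4 Background on hints and Extended Resolution

A step *disturbs* a literal $l$ if $\sigma(l)$ is neither $l$ nor true. The *candidates* of an SR step are $C$ and the clauses of $G\setminus\Delta$ that contain a disturbed literal. Every other clause satisfies (2) automatically.

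A *hinted* refutation spells out the unit propagation. A *hint* is a clause of $G$ that is unit or falsified when it is reached. Each step may start with shared hints, which use only the assumption that $C$ is false. Each candidate $D$ for which $D|_\sigma$ is not true then has its own, possibly empty, list of hints. This list reaches a conflict once $D|_\sigma$ is also assumed false. LRAT, LPR and LSR proofs have this form.

The *work* of a hinted refutation is its size, plus $1+|D|$ for every occurrence of a clause $D$ as a hint or as a candidate. We count all candidates, including those that need no hints. If clause widths are bounded, work is proportional to size plus the number of hints and candidates.

An *ER refutation* [17] derives $\bot$ using resolution and definitions $e\leftrightarrow l_1\wedge l_2$ of new variables, each written as three clauses. Its size is the sum of $1+|C|$ over the clauses it adds.

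## 3 High-level Overview

An SR step repairs an assignment: if the assignment falsifies $C$, we apply $\sigma$ to it. A RAT step can change only one variable. If we apply $\sigma$ one variable at a time, the intermediate assignments may falsify many clauses. Heule and Biere [11] protect those clauses with a guard literal, which they insert and remove at every step.

We keep their guard, but insert it only once. We store two copies of the formula on separate variables, and one switch variable selects the copy that must be satisfied. The other copy can be edited freely. After writing the repaired assignment into it, we flip the switch. This is a single RAT step, and its checks are exactly those of the SR step. The technique is the familiar one of double buffering.

To remove deletions, we add all clauses of the proof in advance. Each is guarded by the times at which it appears and disappears, in the manner of activation literals in incremental solving [9]. The proof then advances a clock.

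For ER, we follow [13] and represent a changed variable by a new version of it. We update a clause to the current versions only when the hinted proof mentions it. The difficulty is to skip many versions at constant cost. We do so by placing the versions in a square grid, as in Chen's product encoding of at-most-one constraints [4].

## 4 Our translation into DRAT

**Theorem 1.** *Let $F$ have $m$ clauses and an SR refutation of length $L$ and size $S$. Let $W$ be the sum of $|\sigma|$ over its steps, and let $V$ be the number of variables in $F$ and the refutation. Then $F$ has a DRAT refutation of length at most*

$$3L+6W+2m+2V$$

*and size $O(S+|F|)$, which uses $V+1$ further variables.*

Here we give the clauses and verify them. The count is in Section 6.1. Following [10], we display pivots first and in bold.

### 4.1 Detailed overview of the translation

We introduce a switch $a$ and a twin $v'$ for each of the $V$ variables $v$. Let $D'$ be $D$ with every variable replaced by its twin. We maintain the following invariant. When the given refutation has working formula $G$, ours consists exactly of

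$$
\begin{aligned}
&a,\\
&\overline a\vee D\quad\text{and}\quad a\vee D' &&\text{for each }D\in G,\\
&v'\vee\overline v\quad\text{and}\quad\overline{v'}\vee v &&\text{for each variable }v.
\end{aligned}\tag{3}
$$

We call the clauses in the second row *stored clauses*, and those in the third row *links*.

To establish (3), we first add $\boldsymbol a$, which has no candidates. We then add each pair of links, with pivots $v'$ and $\overline{v'}$. The first link has no candidates, and the only candidate of the second gives a tautology. The stored clauses are now RUP, since each contains either $D$ or $a$. We add them and delete $F$.

When the given refutation deletes $D$, we delete its two stored clauses. When it adds $\bot$, so do we. This is valid because, under the unit $a$, the clauses $\overline a\vee D$ propagate exactly as $G$ does.

Every other step $(C,\sigma,\Delta)$ is translated in three phases:

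- Definitions: write the witness into the twins.
- Derivations: add the two stored clauses for $C$.
- Restoration: make the two copies agree again.

### 4.2 Definition clauses

For each $v$ in the domain of $\sigma$, we delete the two links of $v$ and add

$$\boldsymbol{v'}\vee\overline{\sigma(v)},\qquad \boldsymbol{\overline{v'}}\vee\sigma(v). \tag{4}$$

If $\sigma(v)$ is a constant, this pair simplifies to a single unit clause.

Apart from (4), the variable $v'$ now occurs only in clauses $a\vee D'$. These candidates pass because the unit $a$ is present. The first clause of (4) is also a candidate for the second, and it gives a tautology.

After this phase, for every literal $l$ of the given refutation, assuming $l'$ false propagates that $\sigma(l)$ is false. This uses (4) inside the domain of $\sigma$ and a link outside it. If $\sigma(l)$ is true, the assumption gives a conflict.

### 4.3 Derived clauses

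We add

$$\boldsymbol a\vee C', \tag{5}$$

which is RUP because of the unit $a$. Next we delete that unit, and we delete $a\vee D'$ for each $D\in\Delta$. We then add

$$\boldsymbol{\overline a}\vee C. \tag{6}$$

The candidates of (6) are exactly the clauses $a\vee D'$ with $D\in G^+$. For such a candidate, we assume that $a$ is true and that $C$ and $D'$ are false.

If $D|_\sigma$ is true, Section 4.2 gives a conflict. Otherwise it shows that unit propagation falsifies $D|_\sigma$. Since $a$ is true, the clauses $\overline a\vee E$ with $E\in G$ propagate as $G$ does. All of them are still present, including those with $E\in\Delta$. Condition (2) therefore gives a conflict, so (6) is valid.

We finish the phase by deleting $\overline a\vee D$ for each $D\in\Delta$, and all clauses (4).

### 4.4 Restoring the invariant

The stored clauses are now those of $G^+$. For $v$ in the domain of $\sigma$, the variables $v$ and $v'$ occur only in stored clauses. For each such $v$ we add, in order,

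$$\boldsymbol{v'}\vee\overline v\vee\overline a, \tag{7}$$

$$\boldsymbol{\overline{v'}}\vee v\vee\overline a, \tag{8}$$

$$\boldsymbol v\vee\overline{v'}, \tag{9}$$

$$\boldsymbol{\overline v}\vee v'. \tag{10}$$

Whenever one of these four clauses is a candidate for a later one, the disjunction in (1) is a tautology. The remaining candidates are stored clauses:

- For (7) and (8), they contain $a$, which gives a tautology.
- For (9), they contain $\overline a$, so the disjunction in (1) contains (8).
- For (10), they contain $\overline a$, so the disjunction in (1) contains (7).

We then delete (7) and (8). Clauses (9) and (10) are the links of $v$.

Once all links are back, we add the unit $\boldsymbol a$. Its candidates are the clauses $\overline a\vee D$. If $a$ and $D$ are false, the links falsify $D'$, which conflicts with $a\vee D'$. The addition is valid, and (3) now holds for $G^+$.

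## 5 Removing deletions

The translation above relies on deleting clauses. These include unit clauses, whose deletion some checkers ignore [15]. We now eliminate deletion altogether. New variables are essential here, since without them deletion gives an exponential advantage [2].

**Theorem 2.** *Let $F$ have $m$ clauses, $n$ variables, and a DRAT refutation of length $L$ and size $S$. Then $F$ has a DRAT refutation without deletions, of length at most $5L+m+2n$ and size $O(S+|F|)$. All its pivots are on new variables.*

Let the added clauses be $C_1,\dots,C_L=\bot$. For $0\le t<L$, let $G_t$ be the working formula against which $C_{t+1}$ is checked.

Treat repeated copies of a clause as distinct. Each clause $D$ that belongs to some $G_t$ then has a *lifetime* $[b,d)$ with $d\le L$, meaning that $D\in G_t$ exactly when $b\le t<d$. Input clauses have $b=0$, and $C_t$ has $b=t$.

We introduce a fresh copy $\widetilde v$ of every variable, and write $\widetilde D$ for the copy of $D$. We also introduce a variable $g$ and clock variables $u_0,\dots,u_{L-1}$. The variable $u_t$ says that time $t$ has been reached. We read $u_L$ as false.

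### 5.1 Definition clauses

First we add the *clock clauses* and the *timed clauses*:

$$\boldsymbol{\overline g}\vee\overline{u_t}\vee u_{t-1}\qquad\text{for }1\le t<L, \tag{11}$$

$$\boldsymbol{\overline g}\vee\overline{u_b}\vee u_d\vee\widetilde D\qquad\text{for each }D\text{ with lifetime }[b,d). \tag{12}$$

They have no candidates. Next we add

$$\boldsymbol{\overline{u_t}}\vee g\qquad\text{for }0\le t<L. \tag{13}$$

Every candidate contains $\overline g$ and gives a tautology.

Now we add the unit $\boldsymbol g$. Every candidate contains some $\overline{u_t}$, so the disjunction in (1) contains a clause (13).

For each variable $v$ of $F$, we add

$$\boldsymbol{\widetilde v}\vee\overline v\vee u_0,\qquad \boldsymbol{\overline{\widetilde v}}\vee v\vee u_0. \tag{14}$$

For a timed candidate we assume $u_b$ and $\overline{u_0}$, which conflict by (11). The first clause of the pair, as a candidate for the second, gives a tautology.

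### 5.2 Derived clauses

We start the clock by adding $\boldsymbol{u_0}$. The candidate (13) contains the unit $g$. The other candidates are timed clauses of input clauses $D$. If $u_0$ and $\widetilde D$ are false, then (14) falsifies $D$, which is a conflict.

For $t=1,\dots,L-1$, the units $g,u_0,\dots,u_{t-1}$ are present when we reach step $t$. We add

$$\widetilde{C_t}\vee u_t, \tag{15}$$

using the copy of the original pivot.

Assuming $u_t$ false propagates $\overline{u_s}$ for all $s\ge t$. All clock variables are then assigned, and the timed clauses of $G_{t-1}$ reduce to the copy of $G_{t-1}$. There are three kinds of candidates:

- A timed clause with $D\in G_{t-1}$ passes by the original RAT check.
- Any other timed clause has $b\ge t$ or $d<t$. One of its clock literals is true, so assuming it false gives a conflict.
- A clause (14), or an earlier clause (15), contains one of the units $u_0,\dots,u_{t-1}$.

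Thus (15) is valid. We then add the unit $\boldsymbol{u_t}$. Its candidates from (11) and (13) contain the units $u_{t-1}$ and $g$, respectively. Its only other possible candidate is the timed clause of $C_t$, for which the disjunction in (1) contains (15).

After $u_{L-1}$ has been added, the timed clauses reduce to the copy of $G_{L-1}$. Hence $\bot$ is RUP, and we add it.

## 6 Counting Clauses

### 6.1 Our translations

In Section 4, the setup adds $1+2V+2m$ clauses with $1+4V+2|F|$ literals. A step other than the last adds:

- at most $2|\sigma|$ clauses (4);
- the two clauses (5) and (6);
- $4|\sigma|$ clauses (7)–(10);
- the unit $a$.

These are at most $3+6|\sigma|$ clauses with at most $3+2|C|+14|\sigma|$ literals. The last step adds one clause. The length is therefore at most $3L+6W+2m+2V-1$. Since $V\le|F|+2S$, the size is $O(S+|F|)$. This proves Theorem 1.

In Section 5, the families (11)–(15) have at most $L-1$, $m+L-1$, $L$, $2n$ and $L-1$ clauses, respectively. There are also $L+1$ units and the empty clause. The total is at most $5L+m+2n-1$. Each input clause is copied at most once and each added clause at most twice, with at most three extra literals per copy. All other clauses have at most three literals. This proves Theorem 2.

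Applying the two theorems in turn, **every SR refutation of $F$ of size $S$ yields a deletion-free DRAT refutation of size $O(S+|F|)$.**

### 6.2 A lower bound

Both translations start by copying the input. No translation from PR to DRAT can avoid a cost of this order.

**Theorem 3.** *For every $N\ge1$ there is a formula of size $15N+7$ with a PR refutation of length $2$ and size $5$, such that every DRAT refutation has length at least $N/2$. The lower bound allows new variables, deletions and clauses of any width.*

*Proof.* The formula consists of

$$x\vee\overline y,\qquad\overline x\vee y,\qquad\overline{p_1}\vee\dots\vee\overline{p_N}, \tag{16}$$

and, for $1\le j\le N$,

$$x\vee y\vee p_j\vee q_j,\qquad x\vee y\vee p_j\vee\overline{q_j}, \tag{17}$$

$$\overline x\vee\overline y\vee p_j. \tag{18}$$

The PR refutation adds $x$, with the witness that sets $x$ and $y$ to true. The only nontrivial checks are for $x\vee p_j$, which is RUP by (16) and (17). After this addition, $\bot$ is RUP.

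Suppose that a DRAT refutation has length $L<N/2$. We first find indices that its clauses do not single out. This is a variant of the peeling argument for stopping sets in coding theory [8].

Start with $J=\{1,\dots,N\}$, and call $p_j$ and $q_j$ *hidden* when $j\in J$. While some added clause has exactly one or two hidden variables, remove their indices from $J$. Each nonempty added clause causes this at most once, so at the end

$$|J|\ge N-2(L-1)\ge3.$$

Call a clause *plain* if it has no hidden variable. Every added clause is now plain or has at least three hidden variables. The same holds for every input clause, except (17) and (18) with $j\in J$.

Call a partial assignment *stable* if every clause of the working formula is either satisfied or has two unassigned variables. Unit propagation from a subset of a stable assignment stays inside that assignment and finds no conflict. Hence a disjunction falsified by a stable assignment is not RUP.

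We maintain an assignment $\alpha$ to all non-hidden variables, including new ones. It satisfies every plain clause in the working formula, and every clause (18) with $j\in J$ that is still present. Initially we set $x$ and $y$ to false, $p_j$ to true for $j\notin J$, and the other non-hidden variables arbitrarily. Any such $\alpha$ has two properties:

1. It is stable.
2. If $\alpha(x)\ne\alpha(y)$ and $j\in J$, it remains stable when we also set $p_j$ to false. Indeed, all clauses (17) and (18) are then satisfied, and every other non-plain clause keeps two unassigned variables.

The assignment needs to change only when a plain clause $C$ that it falsifies is added. By property 1, $C$ is not RUP. So $C$ is nonempty and has a pivot $l$. Let $\alpha^*$ be $\alpha$ with $l$ changed to true. It satisfies $C$.

If $\alpha^*$ falsified a plain clause $D$ of the working formula, then $D$ would be a candidate. The assignment $\alpha$ would falsify the disjunction in (1), contradicting property 1.

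Suppose instead that $\alpha^*$ fails to satisfy a present clause (18) with $j\in J$. Then $l$ is $x$ or $y$, the clause is a candidate, and $\alpha(x)\ne\alpha(y)$. Extending $\alpha$ by $\overline{p_j}$ falsifies the disjunction in (1), contradicting property 2.

So $\alpha^*$ maintains the invariant. A stable assignment therefore exists at every point of the proof, and $\bot$ can never be added. ∎

## 7 Our translation into Extended Resolution

Theorem 1 controls the size of a proof, but not the work of checking it. For example, each flip of the switch checks a stored copy of every clause. We now give a translation that is linear in the work.

**Theorem 4.** *If $F$ has a hinted SR refutation of work $T$, then it has an ER refutation with $O(T)$ clauses. If the clauses of $F$ have at most $k\ge1$ literals, this refutation has size $O(kT)$. Conversely, an ER refutation of size $S$ gives a hinted RAT refutation of work $O(S)$.*

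For the converse, the three clauses of a definition are RAT with constant work. A resolvent is RUP with its two premises as hints, and each premise has at most one literal more than the resolvent. The rest of this section proves the forward direction.

### 7.1 Local steps

A *fact* is a Boolean condition on a bounded number of variables. We have derived it when we have derived clauses on those variables that imply it. A *local step* does one of two things:

- It defines a literal as a Boolean function of a bounded number of existing literals.
- It derives a fact implied by a bounded number of earlier facts and definitions.

All these bounds are absolute, and constants may stand in for literals. Resolution derives a subclause of every implied clause. Hence a local step costs $O(1)$ ER clauses of bounded width.

For a clause $D=l_1\vee\dots\vee l_w$, define $e_0=\text{false}$ and $e_i=e_{i-1}\vee l_i$. We call $e_w$ a *name* of $D$ and write it $[D]$. For any literal $g$, each of the following takes $O(1+w)$ local steps:

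- **(N1)** Derive $l_i\to[D]$ for all $i$.
- **(N2)** From $g\to\overline{l_i}$ for all $i$, derive $g\to\neg[D]$.
- **(N3)** From $g\to\overline{l_i}$ for all $i\ne j$, derive $g\wedge[D]\to l_j$.

For (N1), derive $e_i\to e_w$ by downward induction. For (N2) and (N3), derive $g\to\overline{e_i}$ and $g\wedge e_i\to l_j$, respectively, by upward induction.

### 7.2 Skipping along a chain

We need many implications between distant members of a chain. Using only transitivity amounts to computing interval sums, which can cost an inverse Ackermann factor [3]. We avoid that factor by selecting one row of a grid and reasoning about it once. See [1] for related work on proving a lemma once and applying it many times in DRAT.

**Lemma 5.** *Suppose that we have derived $z_1\to z_2,\ \dots,\ z_{K-1}\to z_K$. After $O(K)$ local steps, any implication $z_s\to z_t$ with $s\le t$ can be derived in one further local step.*

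*Proof.* Let $b=\lceil\sqrt K\rceil$. Repeat the last literal until there are $b^2$ terms, and write them row by row as $z_{i,j}$ with $1\le i,j\le b$. Put $r_i=z_{i,b}$ and $r_0=\text{false}$. By transitivity, $O(b^2)$ local steps give all the facts

$$r_{i-1}\to z_{i,j},\qquad z_{i,j}\to r_i,\qquad r_i\to r_{i'}\quad(i\le i'). \tag{19}$$

Three of these give any required implication between different rows.

To handle implications within a row, define

$$s_{b,j}=z_{b,j},\qquad s_{i,j}=\text{if }r_i\text{ then }z_{i,j}\text{ else }s_{i+1,j}\quad(i<b).$$

Downward induction on $i$ gives $s_{i,j}\to s_{i,j+1}$, with one local step per pair $(i,j)$. Transitivity then gives

$$s_{1,j}\to s_{1,j'}\qquad(j\le j'). \tag{20}$$

Upward induction on $i$ gives

$$\overline{r_{i-1}}\to(s_{1,j}\leftrightarrow s_{i,j}). \tag{21}$$

The inductive step uses that $\overline{r_i}$ implies both $\overline{r_{i-1}}$ and $s_{i,j}\leftrightarrow s_{i+1,j}$. All this takes $O(b^2)=O(K)$ local steps.

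Now let $j<j'$, and suppose that $z_{i,j}$ is true and $z_{i,j'}$ is false. By (19), $r_i$ is true and $r_{i-1}$ is false. By the definitions and (21), $s_{1,j}$ is true and $s_{1,j'}$ is false. This contradicts (20). The argument uses a bounded number of facts, so it is one local step. ∎

### 7.3 Definition clauses

Number the additions of the hinted refutation from $1$. Let step $t$ add $C_t$ with witness $\sigma_t$.

For each variable $v$, we define its *version* $v^t$ after step $t$. Superscripts extend to literals and clauses, and leave constants unchanged. Let $v^0=v$ for variables of $F$, and let $v^0$ be false for the others. At step $t$, define $f_t=\neg[C_t^{t-1}]$. For $v$ in the domain of $\sigma_t$, define

$$v^t=\text{if }f_t\text{ then }\sigma_t(v)^{t-1}\text{ else }v^{t-1}. \tag{22}$$

For any other variable, $v^t$ is the same literal as $v^{t-1}$, so (22) holds at no cost. We make all these definitions first, using $O(T)$ local steps.

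For each literal $l$, list its initial version and the versions created by (22). Cut this list into *runs*, starting a new run at each step that disturbs $l$. A step that creates a version without disturbing $l$ maps $l$ to true. For such a step, (22) gives $l^{t-1}\to l^t$. Each run is therefore a chain of implications.

The runs with at least two members have total length $O(\sum_t|\sigma_t|)$. We apply Lemma 5 to each of them, at a total cost of $O(T)$. Afterwards, $l^s\to l^t$ takes one local step whenever steps $s+1,\dots,t$ do not disturb $l$.

This lets us *refresh* a clause $D$. Suppose that we have derived $[D^s]$, and that steps $s+1,\dots,t$ disturb no literal of $D$. Define a name $[D^t]$. For each $l\in D$, (N1) and $l^s\to l^t$ give $\neg[D^t]\to\overline{l^s}$. By (N2), we obtain $[D^t]$. The cost is $O(1+|D|)$, regardless of $t-s$.

### 7.4 Derived clauses

For every input clause $D$ that ever occurs as a hint or candidate, we derive $[D^0]$ by resolving $D$ with the implications (N1). This takes $O(1+|D|)$ clauses of width $O(1+|D|)$. These are the only clauses of our proof whose width is not bounded. We ignore all other input clauses.

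We maintain the following invariant. For each remaining clause $D$ of the working formula, we have derived $[D^s]$, where $s$ is the last step at which $D$ was a candidate, or $0$ if there was none. No literal of $D$ has been disturbed since then, so $D$ can be refreshed to the current time. Deletions preserve the invariant.

At step $t$, we must derive $[D^t]$ for every candidate $D$. We first refresh each hint, and each candidate other than $C_t$, to time $t-1$.

By (N1), we derive $f_t\to\overline{l^{t-1}}$ for every $l\in C_t$. We then follow the shared hints. For each literal $l$ that they propagate, (N3) gives $f_t\to l^{t-1}$. If they reach a conflict, (N2) gives $\overline{f_t}$.

For each candidate $D$, define a name $[D^t]$ and the two literals

$$h=\neg[D^t]\wedge\overline{f_t},\qquad g=\neg[D^t]\wedge f_t.$$

It suffices to derive $\overline h$ and $\overline g$.

*The witness is not applied.* By (N1) and (22), $h\to\overline{l^{t-1}}$ for all $l\in D$. Then (N2) gives $h\to\neg[D^{t-1}]$. If $D$ is the new clause $C_t$, this says $h\to f_t$. Otherwise we have already derived $[D^{t-1}]$. In both cases we obtain $\overline h$.

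*The witness is applied.* By (N1) and (22), $g\to\neg\,\sigma_t(l)^{t-1}$ for all $l\in D$. If $D|_{\sigma_t}$ is true, this gives $\overline g$ at once. Otherwise $g$ implies, at time $t-1$, every assumption of the check for $D$. We follow the hints of $D$, applying (N3) to each propagation and (N2) to a falsified hint. Whenever we need a fact $f_t\to l^{t-1}$, one local step turns it into $g\to l^{t-1}$. The conflict gives $\overline g$.

Step $t$ costs $O(1+|C_t|)$ local steps, plus $O(1+|E|)$ for each occurrence of a clause $E$ as a hint or candidate. The total is $O(T)$.

At the last step, $\bot$ is a candidate and its name is false, so we derive the empty clause. Reading the input clauses contributes $O(kT)$ to the size, and everything else contributes $O(T)$. This proves Theorem 4. ∎

## 8 Conclusion

With new variables, the formats we have considered fall into two classes. Without hints, the minimum sizes of refutations in deletion-free DRAT, DRAT, PR, SR and WSR agree up to a constant factor once $|F|$ is added. The term $|F|$ cannot be dropped. With hints, and for inputs of bounded width, the minimum work in LRAT, LPR and LSR agrees up to a constant factor with the minimum size in ER. Within each class, a proof can be designed with the most convenient rule and then written with the simplest one.

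Several questions remain. We have not implemented the translations, and their constants can probably be lowered. They do not improve the bound of [10] for the Pigeonhole Principle, where $|F|$ is already cubic. Theorem 1 preserves size and Theorem 4 preserves work. Can one translation into DRAT preserve both? Heule and Biere use a single new variable, whereas we double the number of variables. How many are needed for a linear bound? Finally, does a similar theorem hold for pseudo-Boolean proofs with a redundancy rule?
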